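# Spare Latents: How Far Identifiability from Binary Interactions Survives an Overestimated Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Lippe et al. (2023) identify $K$ causal variables from unknown binary interactions with only $\lfloor\log_2K\rfloor+2$ actions. Their theorem gives the learner exactly $K$ latents, but in practice $K$ is unknown and is overestimated. We determine what this costs in additive Gaussian noise models. Under a regularity condition, a model that fits the data exactly with $s$ spare latents loses $O(s\sqrt{\log 2s})$ causal variables, as measured by $R^2$. This holds for any number of variables and actions. Every system with the minimal number of actions attains the bound, until all its variables are lost. In such a system, overestimating $K$ by a vanishing fraction admits exact fits whose average $R^2$ tends to zero. Tolerating a fixed relative overestimate takes a constant factor more actions. With real-valued interactions in place of binary ones, six spare latents can lose more than half of the variables.

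## 1 Introduction

An identifiability theorem says that a model which explains the observations must have found the variables behind them. BISCUIT (Lippe et al., 2023) obtains such a theorem by letting an agent's action reach each latent through a single learned bit. It covers additive Gaussian noise, where independence alone leaves a rotation undetermined, and it needs only logarithmically many actions.

The theorem compares models of equal dimension. Since the true dimension $K$ is unknown, the method is run with $M>K$ latents, and its authors expect the surplus to stay unused. Their additive Gaussian benchmark takes $M=2K$. Yet each spare latent brings another bit, which weakens the restriction that the theorem rests on.

In this paper, we ask how far the theorem extends to $M=K+s$. One spare latent can split a variable in two, so one might expect the damage to be proportional to $s$. We show that it can be larger, by exactly a factor of order $\sqrt{\log 2s}$. Our contributions are:

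- We prove that $s$ spare latents lose $O(s\sqrt{\log 2s})$ causal variables, whatever the distinct binary interaction patterns are.
- We construct matching exact fits for every system with $\lfloor\log_2K\rfloor+2$ actions. Identification therefore breaks down at $M-K=\Theta(K/\sqrt{\log K})$.
- We show that a small fixed relative overestimate can be tolerated with $(1+\beta)\log_2K$ actions for any $\beta>0$, and never with $(1+o(1))\log_2K$ actions.

## 2 Preliminaries

We consider $K\ge2$ causal variables and $Q=n+1$ actions $R^t\in\{0,\dots,n\}$. The true model $\mathcal M$ is
$$C_i^t=\mu_i(C^{t-1})+\delta_i(C^{t-1})\,f_i(R^t)+\epsilon_i^t,\qquad X^t=g(C^t).\tag{1}$$
The noise terms are independent standard Gaussians, $g$ is an injective measurable observation function, and $f_i(R^t)\in\{0,1\}$ is the interaction variable. Only $X^t$ and $R^t$ are observed.

By renaming the two mechanisms of a variable, we may assume $f_i(0)=0$. We call $p_i=(f_i(1),\dots,f_i(n))\in\{0,1\}^n$ the *pattern* of $C_i$, and write $D_a=\operatorname{diag}(p_{1a},\dots,p_{Ka})$.

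**Distinct interaction patterns.** We assume throughout that the patterns are nonzero and pairwise different, which is Definition 3.2 of Lippe et al. for model (1). This forces $Q\ge\lfloor\log_2K\rfloor+2$. We call $\mathcal M$ *minimal* if equality holds, in which case $K\ge2^{n-1}$.

**Time variability.** Our upper bounds assume that the vectors $\delta(c)$, $c\in\mathbb R^K$, are not covered by finitely many proper linear subspaces. Condition B of Lippe et al. asks that these vectors span $\mathbb R^K$. The two conditions agree for real-analytic $\delta$, because a finite product of nonzero analytic functions is nonzero. Our lower bounds hold for all $\mu$ and $\delta$.

## 3 Identifying Causal Variables with Spare Latents

We first define the learned models and a measure of their error. We then give a simple example, followed by the main results.

### 3.1 Identifiability Measure and Definitions

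A continuous decoder from more than $K$ latents to $\mathbb R^K$ cannot be injective, so we drop that requirement. As in BISCUIT, the learned interaction variables may depend on the previous state.

**Definition 3.1.** A *fit with $s$ spare latents* consists of $M=K+s$ latents
$$z_j^t=\hat\mu_j(z^{t-1})+\hat\delta_j(z^{t-1})\,\hat f_j(R^t,z^{t-1})+\hat\epsilon_j^t,$$
with binary $\hat f_j$ and independent standard Gaussian noise, and a decoder $g\circ G$ with $G:\mathbb R^M\to\mathbb R^K$ measurable and onto. For all $z$ and $r$, the law of $G(z^t)$ given $(z^{t-1},R^t)=(z,r)$ must equal the law of $C^t$ given $(C^{t-1},R^t)=(G(z),r)$. The fit is *linear* if $G(z)=Wz+b$ almost everywhere.

A fit has the same likelihood as $\mathcal M$ on every observation sequence. Linearity places no restriction on $g$. It is also automatic when the learned dynamics are full-dimensional: if the conditional means of $z^t$ do not form a null set in $\mathbb R^M$, then the fit is linear (Lemma A.1).

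In a linear fit, $WW^\top=I$. Given the past and the action, the squared correlation of $C_i^t$ and $z_j^t$ is $W_{ij}^2$. We aggregate these values as Lippe et al. do.

**Definition 3.2.** The score and the *number of lost variables* of a linear fit are
$$R^2\text{-diag}=\frac1K\max_{\pi}\sum_{i=1}^KW_{i\pi(i)}^2,\qquad \ell=K\,(1-R^2\text{-diag}),$$
where $\pi$ ranges over injections from variables to latents.

One could instead score the deterministic encodings $w_j^\top C^t$, where $w_j$ is column $j$ of $W$. This changes $\ell$ by at most $s$, since $W_{ij}^2/|w_j|^2\le W_{ij}^2+1-|w_j|^2$ and $\sum_j(1-|w_j|^2)=s$.

Linear fits are governed by the equations
$$WW^\top=I,\qquad W\hat D_aL=D_a\quad(a=1,\dots,n).\tag{2}$$
Here $L\in\mathbb R^{M\times K}$, and $\hat D_a=\operatorname{diag}(\hat p_{1a},\dots,\hat p_{Ma})$ collects learned patterns $\hat p_j\in\{0,1\}^n$. Any solution gives a fit with $G(z)=Wz$, by taking
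$$\hat\mu(z)=W^\top\mu(Wz)+\tfrac12(I-W^\top W)z,\qquad\hat\delta(z)=L\,\delta(Wz).$$
This fit is full-dimensional whenever the range of $\mu$ is not a null set. Conversely, under time variability every linear fit yields a solution of (2) with the same $W$ (Lemma A.2).

### 3.2 Intuition: Doubling the Latent Space

Let $U$ be any orthogonal $K\times K$ matrix, let $0<\alpha<\pi/2$, and set
$$W=\tfrac1{\sqrt2}\begin{bmatrix}\cos\alpha\,U+\sin\alpha\,I&\ \cos\alpha\,U-\sin\alpha\,I\end{bmatrix},\quad \hat D_a=D_a\oplus D_a,\quad L=\tfrac1{\sqrt2\sin\alpha}\begin{bmatrix}I\\-I\end{bmatrix}.$$
This solves (2). Each interaction pushes two latents in opposite directions, and their rotated parts cancel in the decoder. If $U$ is the discrete cosine matrix and $\alpha$ is small, then $R^2\text{-diag}\le2/K$.

Thus, at $M=2K$, the likelihood no longer removes the rotational ambiguity of any model (1). This example pays one spare latent per entangled variable. The question is whether spare latents can be shared among variables.

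### 3.3 Identifiability Results

Our first result determines how much sharing is possible. All implied constants are absolute, and the proofs are completed in Appendix A.

**Theorem 3.3.** *Let $s\ge1$.*

1. (**Upper Bound**) *If $\mathcal M$ has time variability, every linear fit with $s$ spare latents satisfies*
$$\ell\le230\,s\sqrt{\log_2(2s)}.$$
2. (**Lower Bound**) *If $\mathcal M$ is minimal, it has a linear fit with $s$ spare latents and*
$$\ell=\Omega\big(\min\{K,\ s\sqrt{\log_2(2s)}\}\big).$$

Our second result shows what additional actions buy.

**Theorem 3.4.** *Let $\varepsilon=1-(\log_2K)/Q$.*

1. (**Few Actions**) *Every model $\mathcal M$ has a linear fit with*
$$M\le\big(1+O(\sqrt\varepsilon)\big)K\qquad\text{and}\qquad R^2\text{-diag}=O(\sqrt\varepsilon).$$
2. (**Separated Patterns**) *Suppose that $\mathcal M$ has time variability and any two patterns differ in at least $\gamma n$ positions, where $\gamma>0$. Then every linear fit with $s\ge0$ spare latents satisfies $\ell\le11\,s/\sqrt\gamma$.*

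For $s=0$ and $\gamma=1/n$, part 2 recovers exact identification of linear fits.

Minimal models have $\varepsilon=O(1/\log K)$. Under time variability, every linear fit with $s=o(K/\sqrt{\log K})$ therefore has a score tending to one, while some fit with $s=O(K/\sqrt{\log K})$ has a score tending to zero.

More generally, if $Q=(1+o(1))\log_2K$, then $o(K)$ spare latents can drive the score to zero. In contrast, fix $\beta>0$ and choose $\gamma<1/2$ with binary entropy $\beta/(1+\beta)$. The Gilbert–Varshamov bound gives $K$ nonzero patterns of length $n=\lceil(1+\beta)\log_2(K+1)\rceil$ at pairwise distance at least $\gamma n$. For these patterns, the score is at least $1-11s/(\sqrt\gamma K)$.

## 4 Constructing Entangled Fits

### 4.1 Overview

An orthogonal matrix that commutes with every $D_a$ is diagonal. We look for one that commutes with every $D_a$ outside a small common subspace, and use the spare latents to repair that subspace.

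To find it, we read a vector indexed by causal variables as a function of their patterns. Multiplication by $D_a$ changes the polynomial degree of such a function by at most one. A reflection that keeps the low degrees and negates the high ones therefore commutes with $D_a$, except near the threshold.

### 4.2 The Reflection

Let $B$ be a set of variables, and restrict $D_a$ to $\mathbb R^B$. For positive weights $(\varphi_i)_{i\in B}$, define
$$V_j=\{(\varphi_i\,q(p_i))_{i\in B}: q\text{ a polynomial of degree}\le j\},\qquad H_j=V_j\cap V_{j-1}^\perp,$$
with $V_j=0$ for $j<0$. The *layers* $H_j$ decompose $\mathbb R^B$ orthogonally. The dimensions $r_j(B)=\dim V_j$ and $h_j(B)=\dim H_j$ do not depend on the weights.

Fix an integer $k$. Let $U$ be $+1$ on $V_k$ and $-1$ on $V_k^\perp$. Let $\Pi$ be the orthogonal projection onto $H_k\oplus H_{k+1}$, and put $h=\max_{k-1\le j\le k+2}h_j(B)$.

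**Lemma 4.1.** *Equations (2) for the variables in $B$ have a solution with at most $6h$ spare latents and $W_{ij}^2\le\Pi_{ii}+|U_{ii}|$ for all $i,j$.*

*Proof.* Since $D_aV_j\subseteq V_{j+1}$ and $D_a$ is symmetric,
$$D_aH_j\subseteq H_{j-1}\oplus H_j\oplus H_{j+1}.\tag{3}$$
If $j\notin\{k,k+1\}$, then $U$ has the same sign on these three layers. Hence $UD_aU(I-\Pi)=D_a(I-\Pi)$. Transposing and writing $T=(I-\Pi)U$, we obtain
$$TD_aU=(I-\Pi)D_a.\tag{4}$$

**Repairing the threshold.** Choose $Z\subseteq B$ with $|Z|\le4h$ such that the restriction map $J:\mathbb R^B\to\mathbb R^Z$ is bijective on $H_{k-1}\oplus\dots\oplus H_{k+2}$. Let $\tilde J$ be the inverse of this bijection, and let $D_a^Z$ be the restriction of $D_a$ to $Z$. By (3),
$$D_a\Pi=\tilde JJD_a\Pi=\tilde JD_a^ZJ\Pi,\qquad\text{so}\qquad\Pi D_a=\Pi J^\top D_a^Z\tilde J^\top.$$
The matrix $\Pi(I-J^\top J)\Pi$ is positive semidefinite of rank at most $2h$. Write it as $FF^\top$, where $F$ has at most $2h$ columns. Then
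$$W=\begin{bmatrix}T&\Pi J^\top&F\end{bmatrix},\qquad\hat D_a=D_a\oplus D_a^Z\oplus0,\qquad L=\begin{bmatrix}U\\\tilde J^\top\\0\end{bmatrix}$$
satisfy $WW^\top=(I-\Pi)+\Pi=I$ and $W\hat D_aL=(I-\Pi)D_a+\Pi D_a=D_a$.

**Bounding the entries.** Row $i$ of $[\Pi J^\top\ \ F]$ has squared norm $\Pi_{ii}$. Since $-\Pi\preceq\Pi U\preceq\Pi$, we also have $T_{ii}^2\le|T_{ii}|\le|U_{ii}|+\Pi_{ii}$.

For $j\ne i$, pick $a$ with $p_{ia}\ne p_{ja}$. By (4), $TD_a-D_aT=(D_a\Pi-\Pi D_a)U$. The $(i,j)$ entry on the left is $\pm T_{ij}$. Row $i$ on the right has squared norm $\sum_l\Pi_{il}^2(p_{ia}-p_{la})^2\le\Pi_{ii}$. Thus $T_{ij}^2\le\Pi_{ii}$. ∎

It remains to make the layers near $k$ thin and the diagonal of $U$ small. Appendix A.5 shows that any dense set of patterns splits into blocks on which both hold.

### 4.3 The Role of the Encoder

Our lower bounds concern the likelihood, which is the criterion in the theorem of Lippe et al. Their algorithm also uses an encoder that does not see the action. This restriction carries identifying information that the likelihood lacks.

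**Proposition 4.2.** *Assume time variability. Suppose that a fit has a posterior of $z^t$ given $(X^t,z^{t-1},R^t)$ that does not depend on $R^t$. Then the fit is linear, and each column of $W$ has at most one nonzero entry.*

Such a fit may split a variable over several latents, but it never mixes two variables. Our results therefore do not say that an entangled model minimizes the published BISCUIT loss. They show that an extension of its theory to $M\gg K$ must use more than the likelihood.

## 5 Related Work

**Identifiability with an Unknown Dimension.** The iVAE theory (Khemakhem et al., 2020) assumes that the dimension is known. Sorrenson et al. (2020) recover it with an invertible network, from $2K+1$ conditions that vary both means and variances. This excludes additive noise of fixed variance. Closest to our question, Lopez et al. (2024) study how an overestimated dimension, and the resulting non-injective decoder, undermine the identifiability of two latent blocks in comparative models. Joshi et al. (2026) examine evaluation metrics for overcomplete encoders, and Lee et al. (2026) obtain guarantees from logarithmically many environments under linear mixing. We know of no earlier matching bounds on the identification error in terms of the number of spare latents.

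**Tensor Decompositions.** The second equation in (2) rewrites the rank-$K$ tensor $\sum_ie_i\otimes p_i\otimes e_i$ with $K+s$ terms. For $s=0$, uniqueness follows from Kruskal (1977), and Bhaskara et al. (2014) make it robust to noise. Lovitz and Petrov (2021) give conditions under which a longer decomposition shares terms or sub-sums with a shortest one. Their conclusions are exact, whereas ours are metric and use both $WW^\top=I$ and the binary patterns. The link between extra terms and low-rank commutators goes back to Strassen (1983); see also Koiran (2024).

**Proof Techniques.** The factor $\sqrt{\log s}$ parallels vertex isoperimetry on the cube (Harper, 1966), and related operator inequalities appear in Ben Efraim and Lust-Piquard (2008). Our upper bound combines the stopping projections of Cuculescu (1971) with the light-edge counting of Sleator and Tarjan (1983). Our construction uses the three-term recurrence of orthogonal polynomials, standard monomials (see Moran and Rashtchian, 2016), and the scaling of Barthe (1998) and Forster (2002). We prove the versions that we need.

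## 6 Examples

### 6.1 A Complete Design

Let $K=2^m$ with $m=2k+1$, and take the patterns $\{1\}\times\{0,1\}^m$. This model is minimal. With unit weights, $H_j$ is spanned by the Walsh characters of degree $j$. The matrix $U$ multiplies each Walsh coefficient by a majority sign, so $U_{ii}=0$ and $\Pi_{ii}=2\binom mk/K$. Since $\binom mk\le0.8K/\sqrt m$, Lemma 4.1 gives a fit with
$$M\le\Big(1+\frac5{\sqrt{\log_2K}}\Big)K\qquad\text{and}\qquad W_{ij}^2\le\frac2{\sqrt{\log_2K}}\quad\text{for all }i,j.$$

### 6.2 Real-Valued Interactions

Lippe et al. propose continuous interaction variables as future work. Suppose that the true and learned patterns in (2) may be real. With three actions, take $p_i=(1,\cos\vartheta_i)$, where $\vartheta_i=\pi(i-\frac12)/K$. No two patterns are collinear, so for $s=0$, Lemma A.3 still forces $W$ to be a signed permutation.

With unit weights, $H_j$ is the line spanned by $(\cos j\vartheta_i)_i$ for $0\le j<K$. The construction of $W$ in Lemma 4.1 applies unchanged and uses at most six spare latents. For $k=\lfloor K/2\rfloor$,
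$$(U+I)_{ij}=\frac{\mathcal D(\vartheta_i-\vartheta_j)+\mathcal D(\vartheta_i+\vartheta_j)}K,\qquad\mathcal D(x)=\frac{\sin((k+\frac12)x)}{\sin(x/2)}.$$
For $\sqrt K\le i\le K-\sqrt K$, the second term is $O(K^{-1/2})$. Hence $U_{ii}=o(1)$, and $|U_{ij}|\le2/\pi+o(1)$ for $j\ne i$. Both $|T_{ij}-U_{ij}|$ and the entries of the spare columns are bounded by $\sqrt{\Pi_{ii}}\le2/\sqrt K$. Therefore
$$R^2\text{-diag}\le4/\pi^2+o(1).$$
Six spare latents lose more than half of the variables, whereas binary interactions limit the loss to a constant.

## 7 Conclusion

We determined how identification from binary interactions degrades when the dimension is overestimated. In the worst case, $s$ spare latents lose $\Theta(\min\{K,s\sqrt{\log2s}\})$ causal variables, and every system with the minimal number of actions is a worst case. Error-correcting interaction patterns reduce the loss to $O(s)$, and an action-independent posterior prevents mixing altogether.

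Our upper bounds assume additive Gaussian noise, true interactions that depend only on the action, and linear or full-dimensional fits. The constants are not optimized, so the threshold is an asymptotic statement. For small fixed $\varepsilon$, the two parts of Theorem 3.4 determine the best tolerable overestimate only up to a factor $O(\sqrt{\log(1/\varepsilon)})$.

## Appendix A: Proofs

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_F$ for the Frobenius norm. The proof has four steps:

1. We reduce fits to equations (2) (A.1).
2. We bound the angles between true and learned patterns, which proves Theorem 3.4, part 2 (A.2).
3. We run a stopping argument on the prefix tree of the patterns, which proves Theorem 3.3, part 1 (A.3 and A.4).
4. We find blocks for Lemma 4.1 and assemble both lower bounds (A.5 and A.6).

Appendix A.7 proves Proposition 4.2.

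### A.1 From Fits to Matrix Equations

**Lemma A.1.** *If the set $\Omega\subseteq\mathbb R^M$ of conditional means of $z^t$ is not Lebesgue-null, the fit is linear.*

*Proof.* Fix a coordinate $G_i$ and $\omega\in\mathbb R$. Let $\chi(\zeta)=\mathbb E\exp(\mathrm i\omega G_i(\zeta+\hat\epsilon))$. As the Gaussian smoothing of a function of modulus one, $\chi$ extends to an entire function on $\mathbb C^M$ with $|\chi(\zeta)|\le e^{|\operatorname{Im}\zeta|^2/2}$.

For $\zeta\in\Omega$, the variable $G_i(\zeta+\hat\epsilon)$ is Gaussian with variance one, so $\chi(\zeta)\overline{\chi(\bar\zeta)}=e^{-\omega^2}$. Since $\Omega$ is not null, this identity holds on all of $\mathbb C^M$. Hence $\chi=e^q$ with $q$ entire and $\operatorname{Re}q(\zeta)\le|\operatorname{Im}\zeta|^2/2$. By the Borel–Carathéodory inequality, $q$ is a polynomial of degree at most two.

The real part of $q$ is $-\omega^2/2$ on $\mathbb R^M$, so $q(\zeta)=-\omega^2/2+\mathrm i(\zeta^\top A\zeta+a_\omega^\top\zeta+b)$ with real coefficients and symmetric $A$. For fixed $y$, the quantity $\operatorname{Re}q(x+\mathrm iy)=-\omega^2/2-2x^\top Ay-a_\omega^\top y$ is bounded above in $x$. Thus $A=0$.

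Gaussian smoothing is injective on bounded functions, so $e^{\mathrm i\omega G_i(z)}$ is almost everywhere a constant multiple of $e^{\mathrm ia_\omega^\top z}$. Taking $\omega=1/k$ and $k$-th powers gives $a_{1/k}=a_1/k$. Outside one null set, any two values of $G_i(z)-a_1^\top z$ then differ by a multiple of $2\pi k$ for every $k\in\mathbb N$. They are therefore equal. ∎

**Lemma A.2.** *Under time variability, the matrix $W$ of a linear fit is part of a solution of (2).*

*Proof.* Rename mechanisms so that $\hat f_j(0,z)=0$, and let $\hat D_a(z)=\operatorname{diag}(\hat f_j(a,z))_j$. Matching covariances gives $WW^\top=I$. Matching means under actions $a$ and $0$ gives
$$W\hat D_a(z)\hat\delta(z)=D_a\,\delta(G(z)).$$
For each of the finitely many possible tuples $(\hat D_1,\dots,\hat D_n)$, consider the subspace
$$\{d\in\mathbb R^K:\text{some }\hat d\text{ satisfies }W\hat D_a\hat d=D_ad\text{ for all }a\}.$$
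Since $G$ is onto, these subspaces cover the range of $\delta$, so one of them is $\mathbb R^K$. Its solutions $\hat d$ for $d=e_1,\dots,e_K$ form the columns of $L$. ∎

### A.2 Angles between True and Learned Patterns

Fix a solution of (2). Let $\xi_i=p_i/|p_i|$ and $\eta_j=\hat p_j/|\hat p_j|$. If $\hat p_j=0$, let $\eta_j$ be a unit vector in an additional orthogonal direction. Put $\rho_{ij}=\langle\xi_i,\eta_j\rangle$. The next lemma holds for real patterns as well.

**Lemma A.3.** *For every integer $k\ge0$,*
$$\sum_{i,j}W_{ij}^2\,(1-\rho_{ij}^2)\,\rho_{ij}^k\le\frac s{\sqrt{k+1}}.$$

*Proof.* Define a linear map $\Theta_k$ on $\mathbb R^M$ with $K$ vector-valued components
$$(\Theta_kz)_i=\sum_jW_{ij}z_j\,\rho_{ij}^k\,(\eta_j-\rho_{ij}\xi_i).$$
The tensors $\Psi_i=\sum_jW_{ij}z_j\,\eta_j^{\otimes(k+1)}$ satisfy $\sum_i|\Psi_i|^2\le|z|^2$, because $\|W\|=1$. The $k+1$ subspaces $\xi_i^{\otimes l}\otimes\xi_i^\perp\otimes\xi_i^{\otimes(k-l)}$, $0\le l\le k$, are mutually orthogonal. The projection of $\Psi_i$ onto each has norm $|(\Theta_kz)_i|$. Hence $\|\Theta_k\|\le(k+1)^{-1/2}$.

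By (2), $\sum_jW_{ij}(Ld)_j\,\hat p_j=d_ip_i$ for every $d\in\mathbb R^K$. So the vector with entries $|\hat p_j|(Ld)_j$ determines $d$ and lies in $\ker\Theta_0$. Thus $\operatorname{rank}\Theta_0\le s$. The sum in the lemma equals $\operatorname{tr}(\Theta_0^\top\Theta_k)$, which is at most $s\|\Theta_0\|\|\Theta_k\|$. ∎

**Lemma A.4.** *Let $J_1,\dots,J_K$ be disjoint sets of latents, and let $\lambda=\sum_i\sum_{j\notin J_i}W_{ij}^2$. Then $\ell\le2\lambda+s$.*

*Proof.* Rows of $W$ have unit norm, so $\max_{j\in J_i}W_{ij}^2\ge\sum_{j\in J_i}W_{ij}^4$, where an empty maximum is zero. By Cauchy–Schwarz,
$$K-\ell\ge\frac{(K-\lambda)^2}M\ge2(K-\lambda)-M=K-2\lambda-s.\qquad∎$$

**Proof of Theorem 3.4, part 2.** We view patterns as subsets of $\{1,\dots,n\}$. For $i\ne i'$, the AM–GM inequality gives
$$0\le\langle\xi_i,\xi_{i'}\rangle=\sqrt{\Big(1-\frac{\#(p_i\setminus p_{i'})}{\#p_i}\Big)\Big(1-\frac{\#(p_{i'}\setminus p_i)}{\#p_{i'}}\Big)}\le1-\frac\gamma2.$$
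Since $\rho_{ij}^2+\rho_{i'j}^2\le1+\langle\xi_i,\xi_{i'}\rangle$, the sets $J_i=\{j:\rho_{ij}^2>1-\gamma/4\}$ are disjoint. Put $q=\lceil4/\gamma\rceil$ and sum Lemma A.3 over $k=0,2,\dots,2q-2$:
$$(1-e^{-1})\lambda\le\sum_{i,j}W_{ij}^2(1-\rho_{ij}^{2q})\le s\sqrt{2q-1}\le\frac{3s}{\sqrt\gamma}.$$
Thus $\lambda\le5s/\sqrt\gamma$, and Lemma A.4 completes the proof. ∎

### A.3 A Stopping Argument on the Prefix Tree

Consider a Euclidean space whose coordinates carry labels in $\{0,1\}^n$. For a binary word $u$, let $\mathcal V_u$ be spanned by the coordinates whose label starts with $u$.

**Lemma A.5.** *Let $\mathcal A$ be symmetric, with zero entries between equally labelled coordinates. Let $\Sigma\succeq0$ have trace at most $\tau$, and suppose that*
$$(y^\top\mathcal Ay')^2\le(y^\top\Sigma y)(y'^\top\Sigma y')\qquad\text{for all }u,\ y\in\mathcal V_{u0},\ y'\in\mathcal V_{u1}.$$
*Then for $0<\theta\le\tau$ there is an orthogonal projection $P$ with*
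$$\operatorname{rank}(I-P)\le\tau/\theta,\qquad\|P\mathcal AP\|_F^2\le2\theta\tau\big(\log_2(\tau/\theta)+3\big).$$

*Proof.* We define subspaces $Y_u\subseteq\mathcal V_u$ from the leaves upward. Let $Y'_u=\mathcal V_u$ at a leaf and $Y'_u=Y_{u0}\oplus Y_{u1}$ otherwise. Diagonalize the compression of $\Sigma$ to $Y_u'$, discard the eigenvectors with eigenvalue above $\theta$, and let the rest span $Y_u$. Let $P_u$ project onto $Y_u$, and let $P$ be the projection at the root.

The discarded vectors form an orthonormal basis of $\ker P$, and each satisfies $y^\top\Sigma y>\theta$. So there are at most $\tau/\theta$ of them.

At a leaf, $P_u\mathcal AP_u=0$. At any other node,
$$\|P_u\mathcal AP_u\|_F^2\le\|P_{u0}\mathcal AP_{u0}\|_F^2+\|P_{u1}\mathcal AP_{u1}\|_F^2+2\|P_{u0}\mathcal AP_{u1}\|_F^2.$$
Let $\tau_u$ be the trace of $\Sigma$ on $\mathcal V_u$. Unit vectors $y\in Y_{u0}$ satisfy $y^\top\Sigma y\le\min(\theta,\tau_u)$. Hence $|P_{u0}\mathcal Ay'|^2\le\min(\theta,\tau_u)\,y'^\top\Sigma y'$ for $y'\in Y_{u1}$. Summing over an orthonormal basis, and repeating with the children exchanged, gives
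$$\|P_{u0}\mathcal AP_{u1}\|_F^2\le\min(\theta,\tau_u)\,\tau_{u^-},$$
where $u^-$ is a child of $u$ with the smaller trace. Therefore
$$\|P\mathcal AP\|_F^2\le2\sum_k\Sigma_{kk}\sum_{u:\ e_k\in\mathcal V_{u^-}}\min(\theta,\tau_u).$$
For fixed $k$, the nodes in the inner sum lie on one path, and $\tau_u$ at least halves from each to the next. The inner sum is thus at most $\sum_{l\ge0}\min(\theta,2^{-l}\tau)\le\theta(\log_2(\tau/\theta)+3)$. ∎

### A.4 Proof of Theorem 3.3, Part 1

Fix a solution of (2) from Lemma A.2. Let $N$ be $W$ with every entry for which $p_i=\hat p_j$ set to zero. The matrix $W-N$ is a direct sum of submatrices of $W$, so $\|N\|\le2$. Lemma A.4 with $J_i=\{j:\hat p_j=p_i\}$ gives
$$\ell\le2\|N\|_F^2+s.\tag{5}$$

**Commutators.** Let $\Delta_a=W\hat D_a-D_aW$, whose entries are $W_{ij}(\hat p_{ja}-p_{ia})$. Let $\nu_i$ be the least squared norm of row $i$ of $\Delta_a$ among the actions with $p_{ia}=1$. The average of these squared norms is $\sum_jW_{ij}^2\,\#(p_i\setminus\hat p_j)/\#p_i$. Since $\rho_{ij}^2\le\#(p_i\cap\hat p_j)/\#p_i$, Lemma A.3 with $k=0$ gives $\sum_i\nu_i\le s$.

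All patterns are nonzero, so (2) makes $L$ injective. With $L^+$ its pseudoinverse, $\Gamma=I-LL^+$ is an orthogonal projection of rank $s$. Put $E=L^+-W(I-\Gamma)$. Then (2) gives
$$\Delta_a(I-\Gamma)=D_aE\qquad\text{for all }a.\tag{6}$$
In particular, row $i$ of $E$ has squared norm at most $\nu_i$, so $\|E\|_F^2\le s$.

**One quadratic form for all actions.** Let $v\in\mathbb R^K$ and $y=W^\top v$.

If $D_av=0$, then $d=\Delta_a^\top v$ equals $\hat D_ay$, and $\Gamma d=d$ by (6). Hence $|d|^2=\langle d,y\rangle=\langle d,\Gamma y\rangle$, so
$$|\Delta_a^\top v|^2\le|\Gamma y|^2.\tag{7}$$

If $D_av=v$, then $d=-\Delta_a^\top v$ equals $(I-\hat D_a)y$, and $(I-\Gamma)d=-E^\top v$ by (6). Hence $|d|^2=\langle d,y\rangle=\langle d,\Gamma y\rangle-\langle E^\top v,y\rangle$, which rearranges to
$$\phi(v):=|\Gamma y|^2-2\langle E^\top v,y\rangle=|d|^2+|d-\Gamma y|^2.\tag{8}$$
The quadratic form $\phi$ is defined on all of $\mathbb R^K$ and does not depend on $a$. By (8), $\phi(e_i)\le3\nu_i+2|\Gamma W^\top e_i|^2$, so its trace is at most $5s$.

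Group the variables by the position of the first 1 in their pattern. Let $\Phi$ be the symmetric matrix of $\phi$ with the entries between different groups erased. By (8), each remaining block is positive semidefinite. Thus $\Lambda=W\Gamma W^\top+\Phi$ is positive semidefinite with trace at most $6s$.

Now let $v$ be supported on variables whose patterns share their first $a$ bits. Then
$$|\Delta_a^\top v|^2\le v^\top\Lambda v.\tag{9}$$
If the shared bit $a$ is 0, this follows from (7). If it is 1, the support lies in one group, and it follows from (8).

**Applying the stopping argument.** If $p_i$ and $\hat p_j$ first differ at position $a$, then $N_{ij}=(1-2p_{ia})(\Delta_a)_{ij}$, and we define $A_{ij}=(1-2p_{ia})(\Delta_a\Gamma)_{ij}$. If $p_i=\hat p_j$, we set $A_{ij}=0$. By (6), $\|N-A\|_F^2\le\|E\|_F^2\le s$.

Label the coordinates of $\mathbb R^K\oplus\mathbb R^M$ by their patterns, and put
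$$\mathcal N=\begin{bmatrix}0&N\\N^\top&0\end{bmatrix},\qquad\mathcal A=\begin{bmatrix}0&A\\A^\top&0\end{bmatrix},\qquad\Sigma=\Lambda\oplus\Gamma.$$
Suppose that $v\in\mathbb R^K$ and $z\in\mathbb R^M$ are supported on two sibling prefixes of length $a$. By (9),
$$|v^\top Az|=|v^\top\Delta_a\Gamma z|\le(v^\top\Lambda v)^{1/2}(z^\top\Gamma z)^{1/2}.$$
Together with Cauchy–Schwarz, this verifies the hypothesis of Lemma A.5 with $\tau=7s$.

Put $t=\log_2(2s)\ge1$ and $\theta=t^{-1/2}$, so that $\log_2(\tau/\theta)+3\le6t$. We obtain $\operatorname{rank}(I-P)\le7s\sqrt t$ and $\|P\mathcal AP\|_F^2\le84s\sqrt t$. Consequently,
$$\begin{aligned}2\|N\|_F^2=\|\mathcal N\|_F^2&\le\|P\mathcal NP\|_F^2+2\|\mathcal N\|^2\operatorname{rank}(I-P)\\&\le2\|P\mathcal AP\|_F^2+2\|\mathcal N-\mathcal A\|_F^2+56s\sqrt t\ \le\ 228\,s\sqrt t.\end{aligned}$$
The claim follows from (5). ∎

### A.5 Finding Blocks with Thin Layers

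In this section, all patterns lie in a subcube with $m\ge1$ free bits. The spaces $V_j$ then involve only polynomials in those bits.

**Lemma A.6.** *If $d\ge\sqrt m$ and $j\ge m/2-d$, then $h_j(B)\le32\,d\,|B|/m$ for every set $B$.*

*Proof.* Order monomials by degree and then lexicographically. Call a multilinear monomial *standard* if, on the patterns of $B$, it is not a linear combination of smaller ones. There are $h_i=h_i(B)$ standard monomials of degree $i$.

Multiplying a linear relation by a monomial preserves the order, and reducing squares only lowers monomials. Hence divisors of standard monomials are standard. Double counting gives $i\,h_i\le(m-i+1)\,h_{i-1}$.

We may assume $16d\le m$ and $j\le m$, since the claim is trivial otherwise. For $m/2-2d+1\le i\le m$, we obtain $h_{i-1}\ge(1-8d/m)h_i$. Since $m/(16d)\le d$, it follows that $h_{j-l}\ge h_j/2$ for all integers $0\le l\le m/(16d)$. These dimensions sum to at most $|B|$, which gives the claim. ∎

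**Lemma A.7.** *Every nonempty set $S$ of variables contains a nonempty block $B$, with a threshold $k$ and weights $\varphi$, such that*
$$h\le96\,|B|\sqrt{\frac{\log_2(2^{m+1}/|S|)}m}\qquad\text{and}\qquad|U_{ii}|\le\frac{2h}{|B|}\quad(i\in B).$$

*Proof.* Let $k\ge-1$ be the largest integer for which some nonempty $B\subseteq S$ has $r_k(B)\le|B|/2$. Choose $B$ to minimize $\alpha=r_k(B)/|B|$. By maximality, $r_{k+1}(B)>|B|/2$, so
$$0\le1-2\alpha<2h/|B|.\tag{10}$$

**Thin layers.** Maximality also gives $\sum_{j\le k+1}\binom mj\ge r_{k+1}(S)>|S|/2$. Put $\omega=\log_2(2^{m+1}/|S|)\ge1$. Hoeffding's inequality yields $k+1\ge m/2-\sqrt{m\omega}$, and hence $k-1\ge m/2-3\sqrt{m\omega}$. Lemma A.6 with $d=3\sqrt{m\omega}$ gives the bound on $h$.

**Balanced weights.** By (10), it suffices to bring every diagonal entry of the projection onto $V_k$ arbitrarily close to $\alpha$. This is immediate if $k=-1$. Otherwise, let $v_i\in\mathbb R^{r_k(B)}$ list the values at $p_i$ of a basis of the polynomial functions of degree at most $k$ on $B$. Define
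$$\psi(t)=\log\det\sum_{i\in B}e^{t_i}v_iv_i^\top-\alpha\sum_{i\in B}t_i.$$
For the weights $\varphi_i=e^{t_i/2}$, diagonal entry $i$ of the projection equals $\alpha+\partial_i\psi(t)$.

Sort the indices by decreasing $t_i$, and greedily select a basis $J$ from the $v_i$. By minimality of $\alpha$, the set $J$ contains at least $\alpha l$ of the first $l$ indices, with equality for $l=|B|$. Summation by parts gives $\sum_{i\in J}t_i\ge\alpha\sum_{i\in B}t_i$.

By Cauchy–Binet, $\psi(t)\ge\log\big(\det[v_i]_{i\in J}\big)^2$. There are finitely many bases, so $\psi$ is bounded below. A smooth function that is bounded below has points with arbitrarily small gradient, which completes the proof. ∎

### A.6 Putting Everything Together

Let $S$ be a set of $K'$ variables whose patterns lie in an $m$-dimensional subcube. Remove blocks from $S$ by Lemma A.7 until nothing is left, and apply Lemma 4.1 to each. Give every variable outside $S$ its own latent, and take the direct sum of all these solutions of (2).

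Each block uses at most $6h$ spare latents and satisfies $\sum_{i\in B}\max_jW_{ij}^2\le\operatorname{tr}\Pi+2h\le4h$. Let $\sigma$ be the sum of $h$ over the blocks. Then
$$M-K\le6\sigma,\qquad\ell\ge K'-4\sigma.\tag{11}$$
The bound on $h/|B|$ in Lemma A.7 increases as the remaining set shrinks. By Jensen's inequality and $K'!\ge(K'/e)^{K'}$,
$$\sigma\le96\sum_{l=1}^{K'}\sqrt{\frac{\log_2(2^{m+1}/l)}m}\le96\,K'\sqrt{\frac{m+3-\log_2K'}m}.\tag{12}$$

**Proof of Theorem 3.4, part 1.** Take all variables and $m=n$. Since $Q-\log_2K\ge1$ and $Q\le2n$, (12) gives $\sigma=O(K\sqrt\varepsilon)$. The claim follows from (11). ∎

**Proof of Theorem 3.3, part 2.** The patterns of a minimal model fill at least half of $\{0,1\}^n$. By averaging, for each $1\le m\le n$ some $m$-dimensional subcube contains at least $2^{m-1}$ of them. By (11) and (12), there are absolute constants $\kappa$ and $m_0$ with the following property: for $m_0\le m\le n$, some fit has at most $\kappa2^m/\sqrt m$ spare latents and $\ell\ge2^{m-2}$.

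Take the largest $m\in[m_0,n]$ with $\kappa2^m/\sqrt m\le s$.

- If $m=n$, then $\ell\ge K/4$.
- If $m<n$, then $s<\kappa2^{m+1}/\sqrt{m+1}$. This gives $\log_2(2s)=O(m)$, and hence $s\sqrt{\log_2(2s)}=O(2^m)=O(\ell)$.
- If no such $m$ exists, then $K$ or $s$ is bounded by an absolute constant. It then suffices to split one variable equally over two latents with its pattern, which gives $\ell=1/2$.

In each case, we append zero columns to $W$ to reach exactly $s$ spare latents. ∎

### A.7 Proof of Proposition 4.2

Use the notation of Lemma A.2. Fix $z$ and $a$, and put $d=D_a\delta(G(z))$ and $\hat d=\hat D_a(z)\hat\delta(z)$. The posteriors under actions $a$ and $0$ agree, so the likelihood ratio of $z^t$ under these actions equals that of $G(z^t)$. Taking logarithms,
$$\langle\hat d,y\rangle=\langle d,G(y)\rangle+\text{const}\qquad\text{for almost every }y\in\mathbb R^M.$$
As $z$ and $a$ vary, the vectors $d$ span $\mathbb R^K$. Hence the fit is linear, and $\hat d=W^\top d$.

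Reading coordinate $j$ for all actions shows that $\sum_iW_{ij}\delta_i(c)\,p_i$ is a multiple of a binary vector for every $c$. The finitely many subspaces
$$\Big\{d\in\mathbb R^K:\sum_iW_{ij}d_i\,p_i\in\mathbb R\hat p\Big\},\qquad\hat p\in\{0,1\}^n,$$
therefore cover the range of $\delta$, so one of them is $\mathbb R^K$. For that $\hat p$, the condition $W_{ij}\ne0$ implies $p_i=\hat p$, which holds for at most one $i$. ∎
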